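# Global Convergence Rates of PID-like Adaptive and PD+ Controllers: A Two-Thirds Law and an Exact Damping Criterion for the Two-Link Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case time needed to halve an error of size $R$ for two recent PID-like composite adaptive robot controllers, and for the PD+ controller on which they are built. Consider any revolute arm with a bounded reference. If viscous friction is among the estimated parameters and the scalar regressor is eventually bounded away from zero, this time is of exact order $R^{2/3}$ for both adaptive schemes. Neither is globally exponentially stable, although one was reported to be. For set points we also identify the limiting transient. With known parameters on the planar two-link arm, we prove that PD+ is globally exponentially stable *if and only if* the shoulder is underdamped when the arm is folded. Otherwise the time is of exact order $\log R$. On this arm, no Lyapunov function quadratic in the velocity satisfies the standard inequalities for global exponential stability, whatever the gains.

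## 1 Introduction

PD control with gravity compensation [2] and its tracking version PD+ [3] are globally asymptotically stable for all positive definite gains. Lyapunov functions with cross terms give exponential convergence on bounded sets, and normalized cross terms give strict Lyapunov functions on the whole space [4, 5, 6, 7]. *Global exponential stability* (GES) asks for more, namely constants that do not depend on the initial error. It is available for one joint [8] and for controllers with additional model-based terms [9, 10]. It is also stated in [11] for a class containing the PD regulator, but the admissible weight of the cross term there depends on the size of the state. Recent work on classical PID [12] decides whether regulation is global, and does not address the rate for several joints.

Cervantes-Pérez, Romero, Ortega, Santibáñez and Sandoval [1] combine PD+ with a composite estimator whose parameters include viscous friction. They prove asymptotic stability of a PID-like scheme, add the normalized term of [6] to its adaptation law, and report that the modified scheme is GES. This raises a quantitative question. How long do these controllers take to remove a large error, and how much of that time is due to adaptation?

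Two mechanisms decide the answer.

- **M1** The friction estimate is driven by the squared velocity, so it acts as cubic damping.
- **M2** A spinning shoulder locks the elbow by centrifugal force. The elbow is released only when the shoulder momentum becomes small.

The main contributions are the following.

- **C1** On every revolute arm, under the excitation bound of [1], both PID-like schemes have half-life of exact order $R^{2/3}$ (Proposition 1). The lower bound needs no excitation assumption and disproves the GES claim in [1, Proposition 5].
- **C2** For set points, when the scalar regressor settles to a nonzero value, the rescaled transient converges to an explicit curve that does not depend on the inertia, $K_D$ or $\Gamma$ (Proposition 2).
- **C3** For PD+ on the two-link arm, we give a necessary and sufficient condition for GES, and the exact order of the half-life when it fails (Proposition 3). Arbitrary positive definite gains and bounded references are allowed. To our knowledge no such criterion was known for an arm with Coriolis coupling between its joints.
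- **C4** On that arm, the usual Lyapunov functions cannot prove GES even where it holds (Proposition 4).

Some of the ideas have antecedents. Direct adaptive loops are known to be exponentially stable only on bounded sets [13], because large parameter errors decay slowly. Here the slow solutions start with the *exact* parameters, and the estimator is exponentially convergent. The relation between adaptive friction and cubic damping appears in optimization [14], where the rate proved depends on the initial condition. We also use the energy-dissipation argument for limits of gradient flows [15] and Ważewski's shooting principle [16].

Section 2 formulates the problem and Section 3 collects preliminary estimates. Section 4 contains the results, Section 5 evaluates them for the arm of [1], and Section 6 concludes. The Appendix proves Proposition 3.

**Notation.** $|\cdot|$ is the Euclidean norm. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and constants $c>0$, depend only on the robot, the gains and the bounds in the assumptions. Further dependence is shown by a subscript.

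## 2 System Dynamics and Problem Formulation

### 2.1 System dynamics

Consider the $n$-joint arm
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+F_v\dot q=\tau,\qquad q\in\mathbb R^n,$$
where $F_v$ is diagonal and $C$ is defined by the Christoffel symbols, so that $\dot M=C+C^\top$. Put $e=q-q_\star$ and $v=\dot e$. As in [1], errors are not reduced modulo $2\pi$. The regressor of [1] is defined by
$$Y\theta=M\ddot q_\star+C(q,\dot q)\dot q_\star+g+F_v\dot q,\qquad Y=[\,Y_0\ \ \mathrm{diag}(\dot q)\,],$$
where the last $n$ parameters are the friction coefficients.

**Assumption 1.** The model is smooth, $M$ is uniformly positive definite and bounded, $\|C(q,\dot q)\|\lesssim|\dot q|$, and $\|Y_0\|\lesssim 1+|\ddot q_\star|+|\dot q_\star||\dot q|$. The reference is $C^2$, and $q_\star,\dot q_\star,\ddot q_\star$ are bounded.

The conditions on the model hold for revolute arms.

### 2.2 Problem formulation

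The PID-like controllers of [1] are
$$\tau=-K_Pe-K_Dv+k_IY\hat\theta,\qquad 
\dot{\hat\theta}=-\beta k_I\Gamma Y^\top(v+\psi)+\Gamma\Delta(\mathcal Y-k_I\Delta\hat\theta).$$
Here $K_P,K_D,\Gamma$ are symmetric positive definite, $k_I>0$, and $\mathcal Y=\Delta\theta$ is the scalar regression equation supplied by the estimator. There are two versions:

- **A1** [1, Proposition 4]: $\beta=1$ and $\psi=0$.
- **A2** [1, Proposition 5]: $\psi=2e/(\beta(1+2|e|^2))$, with $\beta$ large enough for (4) below.

Set $\vartheta=k_I\hat\theta-\theta$, $G=(\beta k_I^2\Gamma)^{-1}$ and $\sigma=\Delta^2/(\beta k_I)$. The error equations are
$$\frac{d}{dt}(Mv)=C^\top v-K_Dv-K_Pe+Y\vartheta,\tag{1}$$
$$G\dot\vartheta=-Y^\top(v+\psi)-\sigma(t)\vartheta.\tag{2}$$
The **PD+** loop is (1) with $\vartheta\equiv0$, and for it we put $\psi=0$. The state is $x=(e,v,\vartheta)$ or $x=(e,v)$, respectively.

The estimator of [1] gives $\Delta=\det(I-P)$, where $P(0)=I$ and $P^{-1}$ is nondecreasing. Hence $0\le\Delta\le1$, and $\sigma$ is always bounded. Under interval excitation, [1] works with the following property.

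**Assumption 2.** $\sigma(t)\ge\sigma_0>0$ for $t\ge t_c$.

We treat $\sigma$ as a given signal. The estimates use it only through the stated bounds, so they also apply when it is generated in closed loop.

Define the energy
$$W=\tfrac12v^\top Mv+\tfrac12e^\top K_Pe+\tfrac12\vartheta^\top G\vartheta+\psi^\top Mv .$$

**Definition 1.** The *half-life* $T(R)$ is the supremum of the $L$ for which some solution satisfies
$$0<W(t_0)\le R^2,\qquad W(t_0+L)>W(t_0)/4 .$$
For A1 and A2 we require $t_0\ge t_c$.

By (4) below, the estimate $|x(t)|\le c_1e^{-c_2(t-t_0)}|x(t_0)|$ holds for all these solutions, with fixed $c_1,c_2>0$, exactly when $T$ is bounded. This estimate is what GES means here. The problem is to find the growth of $T$.

## 3 Background Material

### 3.1 Energy estimates

Differentiation gives
$$\dot W=-v^\top K_Dv-\sigma|\vartheta|^2-\psi^\top K_Pe+\psi^\top(C^\top-K_D)v+\dot\psi^\top Mv.\tag{3}$$
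For A2 we have $|\psi|\lesssim\min\{1,|e|\}/\beta$, $|\dot\psi|\lesssim|v|/\beta$ and $\psi^\top K_Pe\gtrsim\beta|\psi|^2$, with constants independent of $\beta$. Young's inequality then gives, for large $\beta$,
$$W\asymp|x|^2,\qquad \dot W\le-c|v|^2-\sigma|\vartheta|^2.\tag{4}$$
An explicit sufficient bound on $\beta$ is given in [1]. For A1 and PD+, (4) is immediate. In particular, all solutions are bounded and exist for all future time.

**Lemma 1.** *Consider PD+, or A1 or A2 under Assumption 2 with $t_0\ge t_c$. If $W(t_0)=r^2$ and $W(t_0+L)>r^2/4$, then*
$$L\lesssim1+\|v\|\lesssim1+r,$$
*where $\|\cdot\|$ is the $L^2$ norm on $[t_0,t_0+L]$.*

*Proof.* By (4), $\|v\|+\|\vartheta\|\lesssim r$ and $r^2L\lesssim\|e\|^2+\|v\|^2+\|\vartheta\|^2$. By (1),
$$\frac d{dt}(e^\top Mv)\le-c|e|^2+O\big(|v|^2+|e|(1+|v|)(|v|+|\vartheta|)\big).$$
Integrate, applying Young's inequality to $|e|(|v|+|\vartheta|)$ and the bound $|e|\lesssim r$ to the cubic terms. This yields
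$$\|e\|^2\lesssim r^2+r\|v\|(\|v\|+\|\vartheta\|)\lesssim r^2(1+\|v\|).\qquad\blacksquare$$

### 3.2 An oscillator with varying inertia

Fix $k,d>0$ and $0<m_-\le m_+$. For a measurable $b(t)\in[1/m_+,1/m_-]$, consider
$$\dot z=A(b)z,\qquad z=\begin{bmatrix}\xi\\p\end{bmatrix},\qquad A(b)=\begin{bmatrix}0&b\\-k&-db\end{bmatrix}.\tag{5}$$

**Lemma 2.** *There are $\ell_0\ge1$ and $c_0\in(0,\frac14)$, independent of $b$, with the following property. Every solution with $|z(0)|=1$ satisfies, at some $t\le\ell_0$,*
$$p(t)\le-c_0\qquad\text{or}\qquad|z(t)|\le\tfrac14 .$$
*If $d^2<4km_-$, the constants can be chosen so that the first alternative always occurs.*

*Proof.* If $d^2<4km_-$, then
$$\xi\dot p-p\dot\xi=-(k\xi^2+db\,\xi p+bp^2)\le-c|z|^2 .$$
So $z$ completes a turn in bounded time, during which $|z|$ is bounded below. This gives the first alternative.

In general, suppose the claim fails. Then there are solutions with $p_j>-1/j$ and $|z_j|>\frac14$ on $[0,j]$. Along a subsequence, $b_j$ converges weakly-$*$ and $z_j$ converges locally uniformly. The limit solves (5) on $[0,\infty)$, with $p\ge0$ and $|z|\ge\frac14$.

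For this solution $\xi$ is nondecreasing. The function $\chi=p+d\xi$ is bounded below and satisfies $\dot\chi=-k\xi$. Hence $\xi\le0$ at all times. It follows that $\xi$ converges, $p$ is integrable, and $\chi$ is nondecreasing.

Since $\chi\le p$ and $\liminf p=0$, the function $\chi$ has a finite limit. Thus $\xi$ is integrable and tends to zero. Then $p=\chi-d\xi$ converges, and its limit is zero. This contradicts $|z|\ge\frac14$. $\blacksquare$

## 4 Global Convergence Rates

### 4.1 The two-thirds law

**Proposition 1.** *Consider A1 or A2 under Assumption 1.*

*(i) Every solution with $W(t_0)\le R^2$, $R\ge1$, satisfies*
$$|e(t_0+t)-e(t_0)|\lesssim R^{1/2}(1+t)^{3/4},\qquad 0\le t\le R^2 .$$
*In particular, neither loop is GES, whatever the excitation.*

*(ii) Under Assumption 2, $T(R)\asymp R^{2/3}$ as $R\to\infty$.*

*Proof.* Let $\eta_i$ be the entry of $\vartheta$ for the friction of joint $i$, and let $(G\vartheta)_{(i)}$ be the corresponding entry of $G\vartheta$. That row of (2) reads
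$$\frac d{dt}(G\vartheta)_{(i)}=-\dot q_i(v_i+\psi_i)-\sigma\eta_i.\tag{6}$$
Since $\dot q_\star$ and $\psi$ are bounded, $\dot q_i(v_i+\psi_i)\ge\frac12v_i^2-O(1)$. By (4), $|G\vartheta|\lesssim R$ and $\int\sigma|\vartheta|^2\le R^2$. Integrating (6), summing over $i$ and using the Cauchy–Schwarz inequality, we obtain
$$\int_{t_0}^{t_0+t}|v|^2\lesssim R+R\sqrt t+t.\tag{7}$$
A second use of Cauchy–Schwarz gives the estimate in (i).

Now start from $v=0$, $\vartheta=0$ and $\frac12e^\top K_Pe=R^2$. For small $c$ and large $R$, the error $e$ moves by only a small fraction of its size during the time $cR^{2/3}$. Since $|\psi^\top Mv|\lesssim R$, we have $W>R^2/4$ throughout this time. This excludes GES and proves the lower bound in (ii).

For the upper bound, Lemma 1 and (7) give
$$L\lesssim 1+R^{1/2}+R^{1/2}L^{1/4}+L^{1/2},$$
and hence $L\lesssim R^{2/3}$. $\blacksquare$

**Remark 1.** Summing half-lives shows that, under Assumption 2, both schemes reach the unit ball by time $t_c+O(R^{2/3})$. From there they converge exponentially at a fixed rate. So A1 and A2 have the same kind of stability.

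**Remark 2.** The proof of [1, Proposition 5] treats the smallest eigenvalue of a certain matrix as a constant. One diagonal entry of that matrix is $2\lambda_{\min}\{K_P\}/(1+2|e|^2)$, which has no positive lower bound. Our results do not concern the Slotine–Li scheme of [1, Proposition 3].

### 4.2 The limiting transient

**Proposition 2.** *Consider A1 or A2 under Assumption 1, with $q_\star$ constant. Take solutions indexed by $R\to\infty$, with $e(0)=Ry_0$ and $|v(0)|+|\vartheta(0)|=o(R)$. Suppose that $\sigma(R^{2/3}s)\to\bar\sigma>0$ locally uniformly in $s>0$. Then $e(R^{2/3}s)/R$ converges, locally uniformly in $s\ge0$, to the unique solution of*
$$y_i'=-\big(\bar\sigma\,(K_Py)_i\big)^{1/3},\qquad y(0)=y_0.\tag{8}$$
*For $K_P=\mathrm{diag}\{k_{p_i}\}$, this solution satisfies*
$$|y_i(s)|^{2/3}=\max\Big\{0,\ |y_{0i}|^{2/3}-\tfrac23(\bar\sigma k_{p_i})^{1/3}s\Big\}.$$

*Proof.* In the time $s=t/R^{2/3}$, set
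$$y^R=e/R,\qquad \nu=v/R^{1/3}=(y^R)',\qquad \zeta_i=\eta_i/R^{2/3}.$$
Fix $S>0$. By (7) and (4), $\nu$ and $\sqrt\sigma\,\zeta_i$ are bounded in $L^2(0,S)$. Along a subsequence, $y^R\to y\in H^1$ uniformly, and the measures $\sigma\zeta_i^2\,ds$ converge weakly to measures $D_i$ on $[0,S]$. Let $\delta_i$ be the density of the absolutely continuous part of $D_i$. Dividing the integrated form of (4) by $R^2$ and passing to the limit gives
$$\sum_i\int_0^S\delta_i\le\tfrac12y_0^\top K_Py_0-\tfrac12y(S)^\top K_Py(S)=-\sum_i\int_0^S(K_Py)_i\,y_i'.\tag{9}$$

Let $J\subset(0,S)$ be a compact interval. On $R^{2/3}J$, the integrals of $|v|^2$, $|v|$ and $|\vartheta|$ are $O(R^{4/3})$, $O(R)$ and $O(R^{4/3})$, respectively. Moreover $Y_0$ is bounded, and $|Mv|+|G\vartheta|\lesssim R$. Integrate (6) and (1) over $R^{2/3}J$, and divide by $R^{4/3}$ and $R^{5/3}$, respectively. This gives
$$\int_J(\nu_i^2+\sigma\zeta_i)\to0,\qquad\int_J\zeta_i\nu_i\to\int_J(K_Py)_i .$$
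The first limit implies $\limsup\int_J\nu_i^2\le(\bar\sigma|J|D_i(J))^{1/2}$. Also $\limsup\int_J\zeta_i^2\le D_i(J)/\bar\sigma$. Therefore
$$\Big|\int_Jy_i'\Big|\le|J|^{3/4}(\bar\sigma D_i(J))^{1/4},\qquad
\Big|\int_J(K_Py)_i\Big|\le\bar\sigma^{-1/4}|J|^{1/4}D_i(J)^{3/4}.$$
Lebesgue differentiation yields, almost everywhere,
$$|y_i'|\le(\bar\sigma\delta_i)^{1/4},\qquad|(K_Py)_i|\le\bar\sigma^{-1/4}\delta_i^{3/4}.\tag{10}$$

Thus $-(K_Py)_i\,y_i'\le\delta_i$, and (9) forces equality almost everywhere. Where $\delta_i>0$, both inequalities in (10) are then equalities and the two factors have opposite signs. Where $\delta_i=0$, both factors vanish. In either case (8) holds.

The cube root is increasing, so the $K_P$-distance between two solutions of (8) is nonincreasing. Hence the limit is unique and the whole family converges. $\blacksquare$

### 4.3 An exact criterion for PD+

One might expect GES to return once the parameters are known. Consider the planar two-link arm of [1], for which
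$$M=\begin{bmatrix}\theta_1+2\theta_2\cos q_2&\theta_3+\theta_2\cos q_2\\ \theta_3+\theta_2\cos q_2&\theta_3\end{bmatrix}>0,\qquad\theta_2>0.\tag{11}$$
Write
$$k=(K_P)_{11},\qquad d=(K_D)_{11},\qquad m_\pm=\theta_1\pm2\theta_2 .$$
Thus $m_-$ is the inertia about the shoulder when the arm is folded.

**Proposition 3.** *Consider PD+ on the arm (11), with any symmetric positive definite $K_P,K_D$ and any reference satisfying Assumption 1. The origin is GES if and only if*
$$d^2<4km_-.\tag{12}$$
*If (12) fails, then $T(R)\asymp\log R$ as $R\to\infty$.*

The proof is in the Appendix. Its main step shows that energy can be dissipated slowly only if the shoulder momentum keeps one sign and has size at least of order $\sqrt R$. That momentum follows (5) up to controlled errors, and under (12) it must change sign. If (12) fails, it can decay without changing sign, and the elbow stays locked for a time of order $\log R$.

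**Remark 3.** Condition (12) involves neither the reference nor the other entries of the gain matrices. Raising the shoulder damping to its critical value destroys GES. In particular, the uniform form of the GES statement in [11] does not hold for PD regulation.

### 4.4 An obstruction to Lyapunov proofs

The proof of Proposition 3 works with trajectories. The next result explains why the usual cross-term constructions cannot replace it.

**Proposition 4.** *In the setting of Proposition 3, and for any gains, there is no $C^1$ function $V(t,e,v)$ satisfying globally, with positive constants,*
$$0\le V\le c_1|x|^2,\qquad\dot V\le-c_2|x|^2,\qquad|\nabla_vV|\le c_3|x| .$$
*If $V$ is a polynomial of degree at most two in $v$, the first two conditions are already incompatible.*

*Proof.* Let $k_{12}=(K_P)_{12}$ and $\bar k=\det K_P/k$. Take $Q=2\pi j-\pi/2$ with $j$ large, and define $\omega>0$ by $\theta_2\omega^2=\bar kQ$. Consider the curve
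$$q_1=-k_{12}Q/k+\omega t,\qquad q_2=Q,\qquad 0\le t\le Q^{1/4}.$$
Along it $|x|\asymp Q$, $\dot v=O(1)$ and $v=O(\omega)$. Furthermore,
$$Cv=(0,-\theta_2\omega^2)^\top+O(\omega),\qquad K_Pe=(0,\bar kQ)^\top+O(\omega(1+t)).$$
The leading terms cancel, so $M\dot v+(C+K_D)v+K_Pe=O(Q^{3/4})$.

The derivative of $V$ along the curve is therefore at most $-cQ^2+O(Q^{7/4})$. Since $V=O(Q^2)$ initially, $V$ becomes negative before $t=Q^{1/4}$, a contradiction.

If $V$ is quadratic in $v$, then $2\nabla_vV^\top h=V(t,e,v+h)-V(t,e,v-h)$. Taking $|h|=|x|$ shows that the first condition implies the third. $\blacksquare$

## 5 Evaluation for the Experimental Arm

The arm of [1] has $\theta_1=2.351$ and $\theta_2=0.083$, so $m_-=2.185$. The two shoulder tunings used in [1] lie on opposite sides of (12).

| Origin of the gains | $k$ | $d$ | $2\sqrt{km_-}$ | PD+ with these gains |
|---|---|---|---|---|
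| PID-like controllers | 500 | 10 | 66.1 | GES |
| Feedback part of the comparison controller | 1995 | 150 | 132.0 | $T(R)\asymp\log R$ |

For the adaptive schemes, suppose that $K_P$ is diagonal and that $\Delta$ settles to $\bar\Delta>0$ as in Proposition 2. The limiting transient of joint $i$ then ends at time
$$\frac32\left(\frac{\beta k_I}{\bar\Delta^2k_{p_i}}\right)^{1/3}|e_i(0)|^{2/3}.$$
With the value $\beta=3$ used in [1], and equal $\bar\Delta$, A2 takes $3^{1/3}\approx1.44$ times as long as A1.

These are statements about large errors, which is where global and semiglobal rates differ. They do not conflict with the small-error experiments in [1].

## 6 Conclusions

Estimating viscous friction makes the half-life of both PID-like composite controllers of order $R^{2/3}$ on every revolute arm, under the excitation bound of Assumption 2. With known parameters on the two-link arm, the half-life is bounded or logarithmic, according as the folded shoulder is underdamped or not. We have not obtained a criterion for PD+ with three or more joints, nor the exact rate when friction is known and the other parameters are estimated.

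## Appendix: Proof of Proposition 3

### A.1 Shoulder and elbow coordinates

Let $m=M_{11}$, $a=M_{12}/m$ and $\mu=\det M/m$. These are functions of $q_2$, and a prime denotes $d/dq_2$. With $k_{12}$ and $\bar k$ as in Section 4.4, define
$$p=m(v_1+av_2),\qquad u=\sqrt\mu\,v_2,\qquad \xi=(K_Pe)_1/k,\qquad z=(\xi,p)^\top .$$
Then
$$\rho^2:=v^\top Mv=p^2/m+u^2,\qquad 2W=\rho^2+k\xi^2+\bar ke_2^2,\qquad\dot W=-v^\top K_Dv.\tag{13}$$

Put $f=-K_Pe-K_Dv$. The Christoffel matrix has entries
$$C_{11}=\tfrac12m'\dot q_2,\qquad C_{21}=-\tfrac12m'\dot q_1,\qquad C_{12}=\tfrac12m'\dot q_1+M_{12}'\dot q_2,\qquad C_{22}=0 .$$
Substitution in (1) gives
$$\dot p=f_1+\tfrac12m'(\dot q_{2\star}v_1-\dot q_{1\star}v_2),\qquad
\sqrt\mu\,\dot u=f_2-af_1+\frac{m'p}{2m}(\dot q_1+a\dot q_2),$$
$$\rho\dot\rho=f_1\frac pm+(f_2-af_1)\frac u{\sqrt\mu}.$$
We have $f_1=-k\xi+O(\rho)$ and $f_2-af_1=-\bar ke_2+O(|\xi|+\rho)$. Hence
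$$\sqrt\mu\,\dot u=\frac{m'p^2}{2m^2}-\bar ke_2+O(|\xi|+\rho),\tag{14}$$
$$\dot\rho=-\frac{\bar ke_2u}{\sqrt\mu\,\rho}+O(|\xi|+\rho)\qquad(\rho>0).\tag{15}$$
The shoulder obeys
$$\dot z=A(1/m)z+\begin{bmatrix}0\\ \dot q_{2\star}\,m'p/(2m)\end{bmatrix}+hv_2,\qquad
h=\begin{bmatrix}k_{12}/k-a\\ da-(K_D)_{12}-\frac12m'(\dot q_{1\star}+a\dot q_{2\star})\end{bmatrix}.\tag{16}$$

### A.2 Intervals of slow dissipation

Call $[t_0,t_0+L]$, with $L\ge4$, a *stall at level $R\ge2$* if
$$W(t_0)=R^2,\qquad W(t_0+L)\ge(1-\varepsilon^4)R^2 .$$
Its *core* is $[t_0+1,t_0+L-2]$. The constants in this subsection do not depend on $\varepsilon$, $R$ or $L$.

**Lemma 3.** *There is $\kappa>0$ such that, for all sufficiently small $\varepsilon$, on every stall*
$$\rho+|\xi|+|\dot p|\lesssim\varepsilon R,\qquad|e_2|\asymp R,\tag{17}$$
*and on its core*
$$\rho\lesssim|p|,\qquad|p|\ge\kappa\sqrt R.\tag{18}$$

*Proof.* By (13), $\int\rho^2\lesssim\varepsilon^4R^2$. On each unit subinterval, $e$ therefore varies by $O(\varepsilon^2R)$, and $\rho^2=2W-e^\top K_Pe$ varies by $O(\varepsilon^2R^2)$. Thus $\rho\lesssim\varepsilon R$.

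Integrating $\dot p=-k\xi+O(\rho)$ over the subinterval shows that the mean of $\xi$ is $O(\varepsilon R)$. Since $\xi$ varies by $O(\varepsilon^2R)$, the first bound in (17) follows. The second follows from (13).

Next let $H=\rho-2|p|/\sqrt{m_-}$, a locally Lipschitz function of time. Where $H>0$, we have $|u|>\rho/2>0$. On a component of $\{H>0\}$, the signs of $u$ and $e_2$ are therefore constant. By (15) and (17), $H$ is monotone on that component, with $|\dot H|\gtrsim R$ almost everywhere.

Suppose $H(t)>0$ for some $t\in[t_0+1,t_0+L-1]$. Move one time unit, forward or backward, in the direction in which $H$ increases. Then $H$ stays positive and reaches $cR$, contradicting $H\le\rho\lesssim\varepsilon R$. So $\rho\le2|p|/\sqrt{m_-}$ on $[t_0+1,t_0+L-1]$.

Finally, suppose $|p(t)|<\kappa\sqrt R$ at a point of the core. On $[t,t+R^{-1/2}]$ we then have $|u|\le\rho\lesssim|p|\lesssim(\kappa+\varepsilon)\sqrt R$. For small $\kappa$ and $\varepsilon$, the term $-\bar ke_2$ dominates in (14), so $u$ changes by at least $c\sqrt R$ on this interval. This is a contradiction once $\kappa$ and $\varepsilon$ are small enough. $\blacksquare$

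**Lemma 4.** *Let $[t_1,t_1+\ell]$ lie in the core, and let $Z$ be the maximum of $|z|$ on this window. There,*
$$\xi(t)-\xi(t_1)=\int_{t_1}^t\frac pm+O_\ell(Z^2/R).\tag{19}$$
*Let $\bar z$ solve (5) with $b=1/m(q_2(t))$ and $\bar z(t_1)=z(t_1)$. If $\varepsilon$ is small enough in terms of $\ell$, then*
$$Z\lesssim_\ell|z(t_1)|,\qquad|z-\bar z|\lesssim_\ell\varepsilon|z(t_1)|+\sqrt R.\tag{20}$$

*Proof.* By (13) and (18), $e_2^2$ varies by $O_\ell(Z^2)$ on the window. Since $|e_2|\asymp R$ and $Z^2/R\ge\kappa^2$, both $e_2$ and $q_2$ vary by $O_\ell(Z^2/R)$.

Each entry of $h$ is a sum of terms $\alpha(t)\varphi(q_2)$, where $\alpha,\dot\alpha$ and $\varphi$ are bounded. The primitive $\int_{q_2(t_1)}^{q_2(t)}\varphi$ is $O_\ell(Z^2/R)$. Writing $v_2=\dot q_2-\dot q_{2\star}$ and integrating by parts gives
$$\int_{t_1}^thv_2=O_\ell(Z^2/R).$$
This proves (19).

The remaining term of (16) has the same size as $z$, but it is nearly the derivative of a bounded function. Set
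$$w=u/p,\qquad E=\rho^2/p^2=w^2+1/m .$$
Both are bounded on the core. From (14), (15), (17) and (18),
$$\dot w=\frac{m'p}{2m^2\sqrt\mu}+O(\sqrt R),\qquad\dot E=O(\sqrt R).$$
By (11), $m\sqrt\mu$ is a smooth function of $\cos q_2=(m-\theta_1)/(2\theta_2)$. Hence $m\sqrt\mu=N(1/m)$ for some smooth $N:\mathbb R\to\mathbb R$. The function
$$\Phi=\int_0^wN(E-s^2)\,ds$$
is bounded on the core, and
$$\dot\Phi=N(1/m)\dot w+O(|\dot E|)=\frac{m'p}{2m}+O(\sqrt R).$$
Another integration by parts gives $\int_{t_1}^t\dot q_{2\star}\,m'p/(2m)=O_\ell(\sqrt R)$.

By (17), $Z^2/R\lesssim\varepsilon Z$. The integral form of (16) and Gronwall's inequality now give $|z-\bar z|\lesssim_\ell\varepsilon Z+\sqrt R$. Since $|\bar z|\lesssim_\ell|z(t_1)|$ and $\kappa\sqrt R\le|z(t_1)|$, we obtain (20) by absorbing the term $\varepsilon Z$. $\blacksquare$

### A.3 Upper bounds

Take $\ell_0$ and $c_0$ from Lemma 2. By (20), we can fix $\varepsilon$ small and $K$ large so that, on every window of length $\ell_0$ in the core,
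$$|z(t_1)|\ge K\sqrt R\quad\Longrightarrow\quad|z-\bar z|\le\tfrac12c_0|z(t_1)| .$$
By (18), $p$ has a constant sign on the core. Apply Lemma 2 to $\pm\bar z/|z(t_1)|$, choosing this sign. When $|z(t_1)|\ge K\sqrt R$, the first alternative of that lemma is impossible.

Let $I$ be the core without its last $\ell_0$ time units. There are two cases.

- If (12) holds, it follows that $|z|<K\sqrt R$ on $I$.
- In general, whenever $t_1\in I$ and $|z(t_1)|\ge K\sqrt R$, the norm $|z|$ is halved within time $\ell_0$. Since $|z|\lesssim R$, it falls below $K\sqrt R$ within time $O(\log R)$, unless $I$ ends first. Every later excursion above that level lasts less than $\ell_0$, and has height $O(\sqrt R)$ by (20).

Thus $|z|\le K'\sqrt R$ on $I$, for a fixed $K'$, after an initial period. That period is empty under (12), and has length $O(\log R)$ in general.

If the remaining part of $I$ contains a window of length $\ell$, then (18) and (19) give
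$$2K'\sqrt R\ge\ell\kappa\sqrt R/m_+-O_\ell(K'^2).$$
This fails for $\ell=3K'm_+/\kappa$ and all $R$ above some $R_0$. So stalls at levels $R\ge R_0$ have length $O(1)$ under (12), and $O(\log R)$ in general.

An interval on which $W$ stays above a quarter of its initial value splits into boundedly many pieces, on each of which $W$ falls by at most the factor $1-\varepsilon^4$. Each piece is a stall or has length less than $4$. This bounds the length of such intervals starting at levels above $2R_0$, and Lemma 1 covers the lower levels. Hence $T$ is bounded under (12), and $T(R)\lesssim\log R$ in general.

### A.4 Lower bound

Suppose $d^2\ge4km_-$, and let $\lambda>0$ be a root of $m_-\lambda^2-d\lambda+k=0$. Then $e^{-\lambda t}z_0$, with $z_0=(-1/(m_-\lambda),1)^\top$, solves (5) for $b=1/m_-$.

Let $Q$ be a large odd multiple of $\pi$, and set
$$\delta=Q^{-1/4},\qquad\Lambda=1+\|A(1/m_-)\|,\qquad L=\frac{\log Q}{8(\Lambda+\lambda)} .$$
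For $y\in[-\delta,\delta]$, consider the solution with
$$q_2(0)=Q+y,\qquad\dot q_2(0)=0,\qquad z(0)=\gamma Qz_0 .$$
Fix $\gamma>0$ so small that $W(0)\le\bar kQ^2$ for all large $Q$. Then $|x|\lesssim Q$ at all later times.

As long as $q_2$ stays in the strip $|q_2-Q|\le\delta$, we have $m'=O(\delta)$, $1/m=1/m_-+O(\delta)$ and $\int_0^t v_2=O(1)$. Also $h$ differs from a constant vector by $O(\delta)$. Therefore (16) gives
$$z(t)=z(0)+\int_0^tA(1/m_-)z+O(1+\delta Qt).$$
By Gronwall's inequality, $|p-\gamma Qe^{-\lambda t}|\lesssim\delta Qe^{\Lambda t}$. For $t\le L$ and large $Q$, this implies $p\ge\frac12\gamma Q^{7/8}$.

At $q_2=Q\pm\delta$ we have $m'=\pm2\theta_2\sin\delta$. If in addition $\dot q_2=0$, then $\dot u=\sqrt\mu\,(\ddot q_2-\ddot q_{2\star})$, and (14) yields
$$\pm\ddot q_2\ge c\gamma^2Q^{3/2}-O(Q)>0 .$$
So a solution that first reaches the boundary of the strip before time $L$ leaves the strip immediately through that side.

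Let $\mathcal O_\pm$ be the set of $y$ for which this happens on the side $Q\pm\delta$. These two sets are disjoint, and $\pm\delta\in\mathcal O_\pm$. They are relatively open, by the strict exit just proved and continuous dependence on the initial data. Since $[-\delta,\delta]$ is connected, some $y$ belongs to neither set.

The corresponding solution stays in the strip on $[0,L]$. There $e_2=Q+O(1)$, so
$$W(L)\ge\tfrac12\bar ke_2(L)^2>\tfrac14\bar kQ^2\ge\tfrac14W(0).$$
Thus $T(\sqrt{\bar k}\,Q)\ge L$. Since $T$ is nondecreasing, $T(R)\gtrsim\log R$ for large $R$, and the origin is not GES. $\blacksquare$
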